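\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dd}{D^{\mathrm{det}}}

\begin{document}

\title{How Much Can Misinformation Help under a Continuous Payoff? Sharp Bounds for Finite Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaz{\i}kl{\i}, Gezici and Y\"uksel recently studied Bayesian persuasion of a receiver that estimates the source. They showed that if the sender's expected payoff is continuous in the posterior, then it is optimal to reveal everything or nothing. We determine how much of this conclusion survives for general receivers with finitely many actions. For a source with $M$ values and a nonnegative sender loss, continuity guarantees a deterministic policy whose loss is within a factor $(\frac12+o(1))\ln^2M$ of the optimum. We construct games that attain this factor for every full-support prior, with a receiver that has only three payoff levels for each source value. With two levels and no duplicate actions, the factor is one, and a single quantizer is optimal for all priors. For losses in $[0,1]$, we find the exact limiting tradeoff under continuity: if the optimal loss is at most $a/\ln M$, then the worst-case deterministic loss converges to the number $\psi$ with $\int_0^\psi du/\ln(1/u)=a$. The worst-case difference between the two losses is $1-(1+o(1))\ln\ln M/\ln M$.
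\end{abstract}

\section{Introduction and Related Works}

When a sender and a receiver have the same objective, nothing is lost by disclosing the source \cite{Blackwell}. When their objectives differ, a sender that can commit to a policy may gain by disclosing less \cite{KG}. It may group source values into bins and truthfully report the bin, or it may draw its message at random. Following \cite{KGY}, we call the first option information hiding and the second misinformation.

Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} investigate which behavior arises when the receiver maximizes the probability of guessing the source. One of their main results \cite[Theorem~4]{KGY} is a dichotomy: if the sender's expected payoff is a continuous function of the posterior, then a fully revealing or a noninformative policy is optimal. In particular, misinformation has no value. A remark following that theorem extends the claim to every receiver that is indifferent between all of its actions at some full-support posterior, and general receivers are left for future work.

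In this paper, we ask how far this dichotomy can be improved. The extension in the remark turns out to be false. Continuity nevertheless limits the value of misinformation for every receiver with finitely many actions, and we determine the limit asymptotically, including the constants.

The closest earlier results are qualitative. Lipnowski \cite{Lip} shows that in a finite game with a continuous sender value, commitment has no value. His result allows the sender to randomize. Kamenica and Lin \cite{KL} show that commitment is generically valuable exactly when randomization is, and they note that continuous games form a null set. Sharp ratios between deterministic and randomized policies are known in a different model, where the source is a continuous scalar, the payoff depends on the posterior mean, and the bins are intervals \cite{Chen,BCC}. To our knowledge, no quantitative comparison was available for finite continuous games.

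Our result on two payoff levels is a counterpart of a theorem of Higashitani, Padrol and Sanyal \cite{HPS}, who prove that every $0/1$-polytope is a Cartesian product of Minkowski indecomposable ones. Their setting involves linear functionals of all signs, whereas a posterior supplies only nonnegative ones, so we give a separate proof. We also borrow three standard ideas: the greedy analysis of set cover \cite{Chv}, random hypergraphs without small transversals \cite{Alon}, and the exponential race behind the Poisson functional representation \cite{LEG}.

\section{Problem Formulation}

A source takes values in a finite set $\X$ with $|\X|=M$ and has a full-support prior $\pi$. The sender announces an encoding policy $P(m|x)$ with finitely many messages. The receiver observes the message and chooses an action from a finite set $\Y$ to maximize the expectation of $u^r(x,y)$. We do not require $\Y=\X$, and $|\Y|$ is not bounded in terms of $M$.

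The sender minimizes the expectation of a loss $c(x,y)\ge0$. Any payoff $u^s$ can be put in this form, without changing the equilibrium, by taking the regret $c(x,y)=\max_{y'}u^s(x,y')-u^s(x,y)$. We keep the convention of \cite{KG,KGY}.

\begin{assumption}[Tie Breaking]
Among its best responses, the receiver takes one with the smallest expected sender loss.
\end{assumption}

It is convenient to work with unnormalized posteriors $q\in\mathbb{R}_+^{\X}$. Let $\mathrm{BR}(q)$ be the set of actions maximizing $\sum_xq_xu^r(x,y)$, and let
\begin{equation}
W(q)=\min_{y\in\mathrm{BR}(q)}\sum_{x\in\X}q_xc(x,y).
\end{equation}
Then $W(\theta q)=\theta W(q)$ for $\theta\ge0$. The loss of a policy is $\sum_mW(p_m)$, where $p_m(x)=\pi_xP(m|x)$. Its minimum is attained \cite{KG} and is denoted by $D^*$.

A deterministic policy is a partition of $\X$ into bins. Its loss is $\sum_BW(\pi\one_B)$, where $\pi\one_B$ agrees with $\pi$ on the bin $B$ and vanishes elsewhere. The smallest such loss is denoted by $\Dd$. The fully revealing and noninformative policies are the finest and the coarsest partitions. We write $q(A)=\sum_{x\in A}q_x$, $[N]=\{1,\dots,N\}$ and $H_n=\sum_{j\le n}1/j$.

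\begin{definition}[Continuous Game]
A game is \emph{continuous} if $W$ is continuous. This is equivalent to the hypothesis of \cite[Theorem~4]{KGY}.
\end{definition}

\begin{definition}[Receiver Classes]\label{def:levels}
A receiver has \emph{$k$ levels} if $u^r(x,\cdot)$ takes at most $k$ values for each $x$, and distinct actions have distinct payoff vectors $u^r(\cdot,y)$. It is \emph{balanced} if $\mathrm{BR}(q)=\Y$ for some $q$ with all entries positive.
\end{definition}

The estimating receiver of \cite{KGY}, with $u^r(x,y)=\one\{x=y\}$, is balanced and has two levels.

{\bf Contributions.} All of the following concern continuous games.
\begin{itemize}
\item In Theorems~\ref{thm:upper} and~\ref{thm:lower}, we show that the worst-case ratio $\Dd/D^*$ is $(\frac12+o(1))\ln^2M$. The lower bound holds for every prior, with a balanced three-level receiver.
\item In Theorem~\ref{thm:two}, we show that the ratio is one for two-level receivers, and we identify those for which the dichotomy of \cite{KGY} holds.
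\item In Theorems~\ref{thm:curve} and~\ref{thm:add}, we consider losses in $[0,1]$. We find the limiting tradeoff between $D^*$ and $\Dd$, and the rate at which the worst-case difference approaches one.
\end{itemize}

\section{Preliminaries}

Our upper bounds use continuity only through the next lemma. As in \cite{Lip}, the finiteness of $\Y$ is essential to the argument.

\begin{lemma}\label{lem:mono}
In a continuous game, the following hold for all $q,q'\in\mathbb{R}_+^{\X}$.
\begin{enumerate}
\item[(i)] If $q\le q'$ entrywise, then $W(q)\le W(q')$.
\item[(ii)] If $c\le1$, then $W(q)\le W(q')+\sum_x(q_x-q'_x)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

Our random constructions use the following estimate. Let $E$ be a uniformly random $d$-subset of $[N]$, and let $S\subseteq[N]$ have size $s<N-d$. Since $1-u\ge e^{-u/(1-u)}$ for $0\le u<1$,
\begin{equation}\label{eq:miss}
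\Pr(E\cap S=\emptyset)\ge\Big(1-\frac{s}{N-d}\Big)^d\ge e^{-ds/(N-d-s)}.
\end{equation}

\section{Properties of Equilibrium Behavior}

\subsection{The Largest Gain from Misinformation}

We first give a guarantee that holds for every receiver.

\begin{theorem}\label{thm:upper}
Every continuous game with $M$ source values satisfies $\Dd\le\kappa_MD^*$, where
\begin{equation}
\kappa_M=\sum_{n=1}^M\frac{H_n}{n}=\frac12\ln^2M+O(\ln M).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof loses one logarithm when it turns a random message into a bin, and another when it covers the source with such bins. Our main construction shows that both losses are unavoidable, and that even the constant is correct.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for all sufficiently large $M$. For every full-support prior on $M$ values, there is a continuous game with a balanced three-level receiver in which $D^*>0$ and
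\begin{equation}
\frac{\Dd}{D^*}\ge\frac12\ln^2M-C_0\ln M\ln\ln M.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
The receiver in the construction estimates the source, as in \cite{KGY}, and also picks a set from a given family. It earns one point if the estimate is right and one point if the set contains the source. The sender wants the set to be right and the estimate to be wrong. This resembles privacy under a hard distortion constraint \cite{Liao}. The construction is made for one prior and is transferred to the others by weighting the source values.
\end{remark}

\subsection{Receivers with Two Payoff Levels}

We next show that three levels are necessary in Theorem~\ref{thm:lower}. For a two-level receiver, define the \emph{failure set} of an action $y$ as
\[
F_y=\{x:u^r(x,y)<\max\nolimits_{y'}u^r(x,y')\},
\]
and let $\F$ be the family of inclusion-minimal failure sets. We call the receiver \emph{separable} if $\X$ has a partition $\X'\cup\X''$ such that
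\[
\F=\{F'\cup F'':F'\in\F',\ F''\in\F''\},
\]
where $\F'$ and $\F''$ are families of subsets of $\X'$ and $\X''$, each with at least two members. Such a receiver makes two unrelated decisions that concern disjoint sets of source values.

\begin{theorem}\label{thm:two}
Consider a two-level receiver.
\begin{enumerate}
\item[(i)] For every sender loss that makes the game continuous, there is a set $B\subseteq\X$ such that pooling $B$ and revealing all other values is optimal for every prior. In particular, $\Dd=D^*$.
\item[(ii)] If the receiver is not separable, then for every such loss, either the fully revealing policy is optimal for every prior or the noninformative policy is.
\item[(iii)] If the receiver is separable, then for some such loss, both of these policies are suboptimal for every full-support prior.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

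\begin{remark}
Suppose that the receiver names a list of $L$ values, $1\le L<M$, and succeeds when the list contains the source. Then $\F$ consists of all sets of size $M-L$. Separability would force $|F\cap\X'|$ to be constant on $\F$, which is false. Thus, the dichotomy holds for all list decoders, and $L=1$ recovers \cite[Theorem~4]{KGY}.
\end{remark}

\subsection{Bounded Losses}

We now let $0\le c\le1$ and ask how small $D^*$ must be to force a small $\Dd$. For $\eta\ge0$, define
\begin{equation}
g(\eta)=\int_0^1\big(1-e^{-\eta/v}\big)\,dv.
\end{equation}

\begin{lemma}\label{lem:race}
Let $M\ge3$ and $0<\eta\le M$. Every continuous game with at most $M$ source values and $0\le c\le1$ satisfies
\begin{equation}\label{eq:race}
\Dd\le D^*\eta\ln\frac{eM\ln M}{\eta}+1-\Big(1-\frac1{\ln M}\Big)g(\eta).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:race}.
\end{proof}

The critical scale for $D^*$ is $1/\ln M$. On this scale, Lemma~\ref{lem:race} is asymptotically exact.

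\begin{theorem}\label{thm:curve}
Fix $a>0$. Let $\Delta_M(a)$ be the supremum of $\Dd$ over continuous games with at most $M$ source values, $0\le c\le1$ and $D^*\le a/\ln M$. Then $\Delta_M(a)\to\psi(a)$ as $M\to\infty$, where $\psi(a)\in(0,1)$ is the unique solution of
\begin{equation}
\int_0^{\psi(a)}\frac{du}{\ln(1/u)}=a.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

The receivers constructed for Theorem~\ref{thm:curve} have many levels. The next result shows that any three payoff values suffice for misinformation to be worth almost the entire loss range.

\begin{theorem}\label{thm:add}
The supremum of $\Dd-D^*$ over continuous games with at most $M$ source values and $0\le c\le1$ is
\begin{equation}
1-(1+o(1))\frac{\ln\ln M}{\ln M}.
\end{equation}
For each $\beta\in(0,1)$, the same formula holds if $c$ is restricted to $\{0,1\}$ and the receiver is required to be balanced with payoffs in $\{0,\beta,1\}$.
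\end{theorem}
\begin{proof}
See Appendix~\ref{app:add}.
\end{proof}

\begin{remark}\label{rem:sparse}
A small amount of randomization does not close this gap. The proof shows that the worst-case difference still tends to one if deterministic policies are replaced by policies that map each source value to at most $M^{o(1)}$ messages.
\end{remark}

\section{Explicit Solutions for Binary and Ternary Settings}

\subsection{Binary Setting}

Without continuity, no bound of the form in Theorem~\ref{thm:upper} is possible. Take the estimating receiver on $\{0,1\}$, the prior $(\frac12+\epsilon,\frac12-\epsilon)$, and $c(x,y)=\one\{y=0\}$. The two deterministic policies have losses $1$ and $\frac12+\epsilon$. Inducing the posteriors $(1,0)$ and $(\frac12,\frac12)$ gives a loss of $2\epsilon$, so the ratio is unbounded as $\epsilon\to0$.

\subsection{Ternary Setting}

Allowing the receiver a second guess already breaks the dichotomy. Let the source be uniform on three values. The receiver names an ordered pair $(i,j)$ of distinct values. It earns $1$ if $x=i$, earns $\beta\in(0,1)$ if $x=j$, and earns nothing otherwise. This receiver is balanced.

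Let the sender's loss be $\one\{x\ne j\}$. A best response lists the two likeliest values in order. Hence, at a posterior $q$, $W(q)$ is one minus the middle entry of $q$, which is continuous and at least $1/2$. Full revelation has loss $1$, and every other partition has loss $2/3$. The sender attains $1/2$ by reporting an unordered pair formed by the source and a uniformly chosen other value.

\begin{remark}
This game is a counterexample to the extension to balanced receivers asserted after Theorem~4 of \cite{KGY}. Requiring $|\X|=|\Y|$ does not repair it. Splitting each source value into two copies gives $|\X|=|\Y|=6$, and the fully revealing, noninformative and optimal losses remain $1$, $2/3$ and $1/2$.
\end{remark}

\section{Conclusion}

We have determined the worst-case value of misinformation in finite signaling games with a continuous sender payoff. It is zero against two-level receivers. Against three-level receivers, it can reduce the sender's loss by a factor $(\frac12+o(1))\ln^2M$, and no receiver allows asymptotically more. Our constructions use more actions than source values. Sharp bounds for a prescribed number of actions remain open.

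\appendix

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

The function $t\mapsto W(q'+t(q-q'))$ is continuous on $[0,1]$. At each point, it equals one of finitely many affine functions, whose slopes are $\sum_x(q_x-q'_x)c(x,y)$ for $y\in\Y$. Distinct affine functions in this list cross at finitely many points. Between consecutive crossings, continuity forces $W$ to follow just one of them. Therefore,
\[
W(q)-W(q')\le\max_y\sum_x(q_x-q'_x)c(x,y),
\]
which gives both claims.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix an optimal policy $P$. We construct the bins one at a time. Suppose that $n$ source values are still unassigned. For each message $m$, sort the probabilities $P(m|x)$ of these values as $a_{m,1}\ge\dots\ge a_{m,n}$, and let $h_m=\max_kk\,a_{m,k}$. Since $a_{m,k}\le h_m/k$,
\[
n=\sum_m\sum_ka_{m,k}\le H_n\sum_mh_m.
\]
The numbers $W(p_m)$ are nonnegative and sum to $D^*$. Hence, some $m$ has $h_m>0$ and $W(p_m)/h_m\le D^*H_n/n$.

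Choose $k$ with $h_m=k\,a_{m,k}$, and let the next bin $B$ consist of the first $k$ values in the order for $m$. Then $\pi\one_B\le p_m/a_{m,k}$, and Lemma~\ref{lem:mono}(i) gives
\[
W(\pi\one_B)\le\frac{k\,W(p_m)}{h_m}\le kD^*\frac{H_n}{n}\le D^*\sum_{j=n-k+1}^n\frac{H_j}{j}.
\]
The last step holds because $H_j/j$ is decreasing. Summing over the bins yields $\Dd\le\kappa_MD^*$. Finally, $2\kappa_M=H_M^2+\sum_{n\le M}n^{-2}$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $N=\lfloor M/(5\ln^5M)\rfloor$ and $\lambda=\ln N$, so that $\lambda=\ln M-O(\ln\ln M)$. Throughout, $M$ is large.

\emph{Step 1: A family of sets.} Let $\mathcal D$ consist of the integers $\lceil\lambda^2(1+1/\lambda)^i\rceil$, $i=0,1,\dots$, that are at most $N/\lambda$. Then $|\mathcal D|\le2\lambda^2$. For each $d\in\mathcal D$, draw $n=\lceil N\lambda^3\rceil$ independent uniform $d$-subsets of $[N]$.

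Fix $d$ and a set $S\subseteq[N]$ with $|S|\le(N/d)\ln d$. Both $d$ and $|S|$ are at most $N/\lambda$. By \eqref{eq:miss}, each $d$-subset misses $S$ with probability at least
\[
\exp\Big(-\frac{\ln d}{1-2/\lambda}\Big)\ge\frac{e^{-3}}{d}.
\]
Thus, $S$ meets all $n$ of them with probability at most $\exp(-e^{-3}\lambda^3N/d)$. There are at most $(N+1)^{\lambda N/d}\le\exp(2\lambda^2N/d)$ choices of $S$. By a union bound over $d$ and $S$, we can fix the sets so that, for every $d\in\mathcal D$, more than $(N/d)\ln d$ points are needed to meet all those of size $d$.

Add the complement of each drawn set. With multiplicity, there are now at most $4\lambda^2n\le M$ sets. Add copies of $[N]$ until there are exactly $M$, and index the resulting list as $(E_x)_{x\in\X}$.

Let $\tau(t)$ be the least size of a set that meets every $E_x$ with $|E_x|\ge t$. For each integer $t\in[\lambda^2,N/(2\lambda)]$, some $d\in\mathcal D$ satisfies $t\le d\le(1+2/\lambda)t$. Consequently,
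\begin{align}
\sum_{t\ge1}\tau(t)&\ge\frac{N}{1+2/\lambda}\sum_{\lambda^2\le t\le N/(2\lambda)}\frac{\ln t}{t}\nonumber\\
&=N\Big(\frac{\lambda^2}{2}-O(\lambda\ln\lambda)\Big).\label{eq:tau}
\end{align}

\emph{Step 2: The game.} We first use the prior $\mu_x=|E_x|/Z$, where $Z=\sum_x|E_x|$. For $m\in[N]$, let $A_m=\{x:m\in E_x\}$. An action is a pair $(z,m)\in\X\times[N]$, and
\begin{align*}
u^r(x,(z,m))&=\one\{x=z\}+\one\{x\in A_m\},\\
c(x,(z,m))&=\one\{x=z\}+N\lambda^2\,\one\{x\notin A_m\}.
\end{align*}
A best response maximizes $q_z$ and $q(A_m)$ separately. Every best response therefore gives the sender the loss
\[
W(q)=\max_xq_x+N\lambda^2\min_mq(\X\setminus A_m),
\]
which is continuous. If several actions have the same receiver payoff vector, we keep only one, and $W$ is unchanged. The receiver then has three levels. Because complements were added, all $A_m$ have the same size. Hence, the receiver is indifferent between all actions at the uniform posterior.

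\emph{Step 3: The two losses.} Let the sender transmit a uniformly random element $m$ of $E_x$. Then $p_m=\one_{A_m}/Z$ and $W(p_m)=1/Z$. Since $W(q)>0$ for $q\ne0$, we get $0<D^*\le N/Z$.

Now consider a partition. If some bin is contained in no $A_m$, its loss is at least $N\lambda^2/Z$, which is at least $\lambda^2D^*$. Otherwise, give each bin $B$ a label $m_B$ with $B\subseteq A_{m_B}$. The labels of the bins with $\max_{x\in B}|E_x|\ge t$ meet every $E_x$ of size at least $t$. There are thus at least $\tau(t)$ such bins, and
\[
Z\sum_BW(\mu\one_B)=\sum_B\max_{x\in B}|E_x|\ge\sum_{t\ge1}\tau(t).
\]
With \eqref{eq:tau}, this proves the bound for the prior $\mu$.

For another prior $\pi$, multiply $u^r(x,\cdot)$ and $c(x,\cdot)$ by $\mu_x/\pi_x$. Every policy then has the same best responses and the same loss as before. The new game is continuous and has three levels. It is balanced at $q_x=\pi_x/\mu_x$.

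\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

The receiver's regret has the form $b_x\one\{x\in F_y\}$ with $b_x>0$. By replacing $q_x$, $\pi_x$ and $c(x,y)$ with $b_xq_x$, $b_x\pi_x$ and $c(x,y)/b_x$, we may assume $b_x=1$. The normalization of $\pi$ plays no role below. The receiver now minimizes $q(F_y)$. Each $x$ is omitted by some failure set, and hence by some member of $\F$.

For $F\in\F$, let $R_F$ be the cone of vectors $q\ge0$ with $q(F)=\min_{G\in\F}q(G)$. These convex cones cover the orthant. Each has a nonempty interior, as is seen by taking $q$ small on $F$ and equal to one elsewhere. Call $q$ \emph{generic} if it is positive and the numbers $q(G)$, $G\in\F$, are distinct. Generic points are dense in each $R_F$. By Definition~\ref{def:levels}, the only best response at a generic point of $R_F$ is the unique action with failure set $F$. By continuity, $W$ is linear on $R_F$.

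Let $e_x$ denote the unit vectors, and set
\[
\widetilde W(q)=W(q)-\sum_xq_xW(e_x).
\]
This changes the losses of all policies by the same constant. Write $\widetilde W(q)=\sum_xq_xs_F(x)$ on $R_F$. If $x\notin F$, then $e_x\in R_F$, so $s_F(x)=0$. For real $t$, define
\[
F^t=\{x\in F:s_F(x)=t\}.
\]

\emph{Step 1: For all $F,G\in\F$ and all $t$,}
\begin{equation}\label{eq:part}
q(F^t)\le q(G^t)\quad\text{whenever }q\in R_F.
\end{equation}
It suffices to consider generic $q$. Three distinct $0/1$ vectors are never collinear, so three members of $\F$ tie only on a subspace of codimension two. We can therefore choose a generic $q'\in R_G$ such that the segment from $q$ to $q'$ contains no triple tie. Let $F=F_0,\dots,F_n=G$ be the successive minimizers along this segment.

The cones of $F_{i-1}$ and $F_i$ share a relatively open part of the hyperplane on which these two sets tie. By continuity,
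\[
s_{F_i}-s_{F_{i-1}}=\alpha_i(\one_{F_i}-\one_{F_{i-1}})
\]
for some real $\alpha_i$. (This is the edge relation from the theory of Minkowski summands \cite{Shep}.) Thus, $s_{F_i}=\alpha_i$ on $F_i\setminus F_{i-1}$, $s_{F_{i-1}}=\alpha_i$ on $F_{i-1}\setminus F_i$, and the two vectors agree on $F_i\cap F_{i-1}$. It follows that
\[
q(F_i^t)-q(F_{i-1}^t)=\one\{t=\alpha_i\}\big(q(F_i)-q(F_{i-1})\big).
\]
The difference between the weights of $F_i$ and $F_{i-1}$ is affine along the segment. It is zero at their crossing and positive just before it, so it is positive at $q$. Summing over $i$ gives \eqref{eq:part}. Taking a positive $q$ in \eqref{eq:part} also shows that
\begin{equation}\label{eq:anti}
G^t\subseteq F^t\quad\text{implies}\quad G^t=F^t.
\end{equation}

\emph{Step 2: The sets $\X_t=\bigcup_{F\in\F}F^t$ are disjoint.} Suppose that $x\in F^t\cap G^{t'}$ with $t\ne t'$. Let $q$ equal $0$ on $G^{t'}$, $1$ on $F^t\setminus G^{t'}$, and $M+1$ elsewhere. Choose $J\in\F$ with $q\in R_J$. By \eqref{eq:part}, $q(J^{t'})=0$, and then $J^{t'}=G^{t'}$ by \eqref{eq:anti}. Also, $q(J^t)\le q(F^t)\le M$, so $J^t\subseteq F^t\cup G^{t'}$. Since $J^t$ and $J^{t'}$ are disjoint, $J^t\subseteq F^t\setminus\{x\}$. This contradicts \eqref{eq:anti}.

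\emph{Step 3: Proof of (i).} Let $V_t(q)=\min_{F\in\F}q(F^t)$. By \eqref{eq:part}, $\widetilde W=\sum_tt\,V_t$, where the sum has finitely many nonzero terms. Each $V_t$ is nonnegative and superadditive, depends only on the coordinates in $\X_t$, and vanishes at every $e_x$. In particular, every policy satisfies
\[
0\le\sum_mV_t(p_m)\le V_t(\pi).
\]
Pool $B=\bigcup_{t<0}\X_t$ and reveal all other values. By Step~2, this attains the upper bound for every $t<0$ and the lower bound for every $t>0$. It is therefore optimal for every prior.

\emph{Step 4: Proof of (ii).} Choose any $G_t\in\F$ for each $t$ with $\X_t\ne\emptyset$. Let $q$ equal $0$ on $\bigcup_t(G_t)^t$ and $1$ elsewhere, and choose $J$ with $q\in R_J$. By \eqref{eq:part}, \eqref{eq:anti} and Step~2, $J^t=(G_t)^t$ for each such $t$. Hence, the parts of members of $\F$ can be combined freely.

Each point of $\X_t$ belongs to some, but not all, members of $\F$. Every nonempty $\X_t$ thus carries at least two different parts. If two of the sets $\X_t$ are nonempty, the receiver is separable. Otherwise, $\widetilde W=t\,V_t$ for a single $t$. Full revelation is then optimal if $t\ge0$, and the noninformative policy is optimal if $t<0$.

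\emph{Step 5: Proof of (iii).} Let $V'(q)=\min_{F\in\F'}q(F)$, and define $V''$ likewise. Since $\F$ is an antichain, $\F'$ and $\F''$ are antichains with at least two members. Neither contains the empty set, so $V'(\pi),V''(\pi)>0$.

Let $c(x,y)=\one\{x\in F_y\}$ on $\X'$ and $c(x,y)=\one\{x\notin F_y\}$ on $\X''$. Every best response minimizes the failure weight on both parts. Hence, $W(q)=V'(q)+q(\X'')-V''(q)$, which is continuous. After subtracting $\pi(\X'')$, full revelation has loss $0$ and the noninformative policy has loss $V'(\pi)-V''(\pi)$. Pooling $\X''$ and revealing $\X'$ gives $-V''(\pi)$, which is smaller than both.

\subsection{Proof of Lemma~\ref{lem:race}}\label{app:race}

Take an optimal policy with at most $M$ messages. One exists because, starting from any optimal policy, we may minimize $\sum_mw_mW(p_m)$ subject to $w\ge0$ and $\sum_mw_mp_m=\pi$, and choose a basic solution.

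Let $\xi_m$ be independent exponential random variables with mean one. Set $T=M\ln M$ and $\theta_m=\min\{T,\eta/\xi_m\}$. Assign $x$ to the message $m(x)$ that minimizes $\xi_m/P(m|x)$, and let $B_m$ be the resulting bins. Applying Lemma~\ref{lem:mono}(ii) to $\pi\one_{B_m}$ and $\theta_mp_m$, and summing over $m$, gives
\begin{align}
\Dd\le{}&\sum_m\theta_mW(p_m)+1\nonumber\\
&-\sum_x\pi_x\min\{1,\theta_{m(x)}P(m(x)|x)\}.\label{eq:cover}
\end{align}

For an exponential variable $\xi$ with mean one, $\mathbb{E}\min\{1,\eta/\xi\}=g(\eta)$. Integrating the inequalities $u/(1+u)\le1-e^{-u}\le\min\{1,u\}$ shows that
\begin{equation}\label{eq:g}
z\ln(1/z)\le g(z)\le z\ln(e/z),\qquad0<z\le1.
\end{equation}
Hence, $\mathbb{E}\theta_m=Tg(\eta/T)\le\eta\ln(eT/\eta)$.

Fix $x$. The minimum $\xi=\min_m\xi_m/P(m|x)$ is exponential with mean one. It is independent of the minimizer $m(x)$, which has law $P(\cdot|x)$. The event $P(m(x)|x)\ge1/T$ has probability at least $1-M/T$. On this event, the minimum in \eqref{eq:cover} equals $\min\{1,\eta/\xi\}$. Its expectation is therefore at least $(1-1/\ln M)g(\eta)$. Taking expectations in \eqref{eq:cover} proves \eqref{eq:race}.

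\subsection{Proof of Theorem~\ref{thm:curve}}\label{app:curve}

For $\eta>0$, differentiation gives
\[
g'(\eta)=\int_\eta^\infty\frac{e^{-t}}{t}\,dt=\int_0^{e^{-\eta}}\frac{du}{\ln(1/u)},
\]
which decreases from $\infty$ to $0$. Integration by parts gives $1-g(\eta)=e^{-\eta}-\eta g'(\eta)$. Evaluating at the point where $g'(\eta)=a$, we obtain
\begin{equation}\label{eq:psi}
\min_{\eta\ge0}\{a\eta+1-g(\eta)\}=\psi(a).
\end{equation}
Lemma~\ref{lem:race} with this $\eta$ yields $\limsup\Delta_M(a)\le\psi(a)$. It remains to construct matching games.

\emph{Step 1: The game.} Let $\lambda=\ln M$ and $C=M\lambda^2$. The source values are the integers $x\in[\lambda^3,M]$. Define
\[
d_x=\Big\lceil\frac Cx\Big\rceil,\quad Z=\sum_xd_x,\quad\pi_x=\frac{d_x}{Z},\quad k=\Big\lfloor\frac{aZ}{M\lambda}\Big\rfloor.
\]
Then $Z=(1+o(1))C\lambda$ and $k=(a+o(1))\lambda^2$. Let $E_x$ be independent uniform $d_x$-subsets of $[M]$, and let $A_m=\{x:m\in E_x\}$.

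An action is a tuple $y=(m,L_1,\dots,L_M)$ with $m\in[M]$, $L_i\subseteq A_i$ and $|L_i|\le k$. Let $\ell_i$ be the indicator of $(\X\setminus A_i)\cup L_i$, and set
\[
u^r(x,y)=2\sum_i\ell_i(x)-\ell_m(x),\qquad c(x,y)=\ell_m(x).
\]
Let $f_i(q)=\max_{L_i}\sum_xq_x\ell_i(x)$. This is $q(\X\setminus A_i)$ plus the sum of the $k$ largest entries of $q$ in $A_i$, or of all of them if there are fewer. Every $\ell_i$ has a positive coefficient in $u^r$. A best response therefore attains each $f_i(q)$ and chooses $m$ to minimize $f_m(q)$. Thus, $W=\min_mf_m$, which is continuous.

Sending a uniformly random element of $E_x$ gives $p_m=\one_{A_m}/Z$. Hence, $D^*\le Mk/Z\le a/\lambda$ for every choice of the sets.

\emph{Step 2: Deterministic policies.} For each bin $B$ of a partition, let $m_B$ minimize $f_m(\pi\one_B)$. Let $\theta_B$ be the $k$th largest $d_x$ over $x\in B\cap A_{m_B}$, or zero if there are fewer than $k$ such values. Then
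\[
ZW(\pi\one_B)=k\theta_B+\sum_{x\in B}\big(d_x-\theta_B\one\{m_B\in E_x\}\big)^+.
\]
For integers $t\ge0$ and sets $S\subseteq[M]$, define $S_t=\{m_B:\theta_B>t\}$ and
\[
U(t,S)=|\{x:d_x>t,\ E_x\cap S=\emptyset\}|.
\]
We have $\sum_B\theta_B\ge\sum_t|S_t|$. Moreover, if $x\in B$ is counted in $U(t,S_t)$, then $\theta_B\one\{m_B\in E_x\}\le t<d_x$. Consequently,
\begin{equation}\label{eq:layers}
Z\sum_BW(\pi\one_B)\ge\sum_{t\ge0}\big(k|S_t|+U(t,S_t)\big).
\end{equation}

\emph{Step 3: A uniform bound.} Fix $0<\delta<\psi(a)/4$. We claim that with probability tending to one,
\begin{equation}\label{eq:each}
k|S|+U(t,S)\ge(\psi(a)-4\delta)\,C/t
\end{equation}
for all $S\subseteq[M]$ and all integers $t\in[\lambda^2,M/\lambda^2]$.

Write $n=C/t\in[\lambda^4,M]$, and note that $d_x>t$ exactly when $x<n$. The claim is immediate if $k|S|>n$, so let $|S|\le n/k$. Then $\eta=t|S|/M$ is bounded by a constant depending only on $a$, and $|S|=O(M/\lambda^2)$.

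For large $M$, every integer $x\in[\delta n,n)$ is a source value, with $d_x=(1+o(1))C/x=o(M)$. By \eqref{eq:miss}, $E_x$ misses $S$ with probability at least $e^{-\eta n/x}-o(1)$. These estimates are uniform in $t$, $S$ and $x$. Since $e^{-\eta/v}$ is monotone in $v$, for large $M$ we obtain
\begin{align*}
\mathbb{E}U(t,S)&\ge n\Big(\int_\delta^1e^{-\eta/v}dv-o(1)\Big)\\
&\ge n(1-g(\eta)-2\delta).
\end{align*}
The variable $U(t,S)$ is a sum of at most $n$ independent indicators. By Hoeffding's inequality, it falls more than $\delta n$ below its mean with probability at most $e^{-2\delta^2n}$. For each $t$, there are at most $(M+1)^{n/k}=e^{O(n/\lambda)}$ sets $S$ to consider. The total failure probability is thus at most $Me^{-\delta^2\lambda^4}=o(1)$.

Outside this event, $U(t,S)\ge n(1-g(\eta)-3\delta)$. We also have $k|S|=(kM/C)\eta n\ge(a\eta-\delta)n$. Now \eqref{eq:psi} gives \eqref{eq:each}.

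Fix sets for which \eqref{eq:each} holds. The sum of $C/t$ over the stated range is $(1+o(1))Z$. By \eqref{eq:layers}, $\Dd\ge\psi(a)-4\delta-o(1)$. Letting $\delta\to0$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}

Let $h=\ln\ln M/\ln M$, and fix $\delta\in(0,1)$. If $D^*\ge(1-\delta)h$, then $\Dd-D^*\le1-(1-\delta)h$. Otherwise, apply Lemma~\ref{lem:race} with $\eta=(\ln M)^{\delta/2-1}$. By \eqref{eq:g}, $g(\eta)\ge\eta(1-\delta/2)\ln\ln M$. Hence, for large $M$,
\[
1-\Dd\ge\eta\,(\delta/2-o(1))\ln\ln M\ge h.
\]
Since $\delta$ is arbitrary, this proves the upper bound.

For the lower bound, fix integers $r,L\ge2$. The source consists of layers $\X_0,\dots,\X_{L-1}$. Layer $\X_i$ contains $r^i$ values, each of probability $r^{-i}/L$, so there are at most $r^L$ values in total. A \emph{transversal} is a set with exactly one value from each layer.

An action is a pair $(A,z)$, where $A$ is a transversal and $z\in A$. The receiver earns $1$ if $x=z$, earns $\beta$ if $x\in A\setminus\{z\}$, and earns $0$ otherwise. It is balanced at the uniform posterior. The sender's loss is $0$ if $x\in A\setminus\{z\}$ and $1$ otherwise.

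The receiver maximizes $\beta q(A)+(1-\beta)q_z$, and both terms can be maximized simultaneously. Therefore, $W(q)=q(\X)-\Phi(q)$, where
\[
\Phi(q)=\sum_{i=0}^{L-1}\max_{x\in\X_i}q_x-\max_{x\in\X}q_x.
\]
The game is continuous. If the sender transmits a uniformly random transversal containing $x$, then the posterior is uniform on that transversal. Hence, $D^*\le1/L$.

Now consider a policy that maps each source value to at most $K$ messages. For a message $m$ that is used, let $i(m)$ be the first layer from which it is sent. Since $p_m\le\pi$,
\[
\Phi(p_m)\le\sum_{i>i(m)}\frac{r^{-i}}{L}\le\frac{r^{-i(m)}}{L(r-1)}.
\]
At most $Kr^i$ messages have $i(m)=i$. Thus, $\sum_m\Phi(p_m)\le K/(r-1)$, and the loss of the policy exceeds $D^*$ by at least
\[
1-\frac1L-\frac{K}{r-1}.
\]
Take $r=\lceil K\ln M\rceil$ and $L=\lfloor\ln M/\ln r\rfloor$. For $K=1$, this quantity is $1-(1+o(1))h$, which proves the theorem. For $K=M^{o(1)}$, it tends to one, which proves Remark~\ref{rem:sparse}.

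\end{document}
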